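# The Minimax Threshold and Error Exponent of Rank Determination in Tensor Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a tensor factor model requires the dimensions of its core tensor. Han, Chen and Zhang (2022) gave sufficient conditions for determining them, with penalties restricted by the unknown factor strengths. This paper finds, up to constants, both the exact signal threshold of the problem and the exact exponent of its error probability. Let $d_1\ge d_2$ be the two largest dimensions, $T$ the sample size, and $\rho\gtrsim1$ the signal-to-noise ratio of the weakest factor. The ranks can be determined if and only if $T\rho\gtrsim\sqrt{d_1(d_2+T)}$. This condition does not involve the strongest factor, and it can hold when a loading space cannot be estimated. Above the threshold, for factors with mixing rate $\exp(-ch^\theta)$, the minimax error probability is $\exp\{-\Theta(T^\theta)\}$ if $\theta<1$ and $\exp\{-\Theta(T/\log T)\}$ if $\theta=1$. One estimator attains both limits without knowing the strengths, the noise level or $\theta$. A polynomial-time version is given under a stronger signal condition.

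## 1 Introduction

Factor models describe many time series through a few latent ones, and their use begins with a choice of the number of factors. For vector series the standard tools are information criteria (Bai and Ng, 2002) and eigenvalue ratios (Lam and Yao, 2012; Ahn and Horenstein, 2013). For tensor series, Chen, Yang and Zhang (2022) and Han et al. (2024) estimated the loading spaces in the model
$$
\mathcal X_t=\mathcal M_t+\mathcal E_t=\mathcal F_t\times_1A_1\times_2\cdots\times_KA_K+\mathcal E_t,\qquad t=1,\dots,T,\tag{1}
$$
where $A_k$ is $d_k\times r_k$, the noise is white, and the ranks $r_k$ are given.

Han, Chen and Zhang (2022), hereafter HCZ, proposed eight estimators of the ranks. Let $d=\prod_kd_k$ with $d_1\ge\dots\ge d_K$. HCZ assume $\|A_k\|^2\asymp d_k^{1-\delta_0}$ and $\sigma_{r_k}^2(A_k)\asymp d_k^{1-\delta_1}$, where $0\le\delta_0\le\delta_1\le1$. Every case of their Theorem 1 requires at least
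$$
T\gtrsim d^{2\delta_1-1}+d^{4\delta_1-3\delta_0-1}+d_1d^{3\delta_1-2\delta_0-1},\tag{2}
$$
together with a penalty in a range that depends on $(\delta_0,\delta_1)$. For factors with exponential-type tails and mixing rate $\exp(-c_0h^\theta)$, it bounds the error probability by
$$
\textstyle\sum_ke^{-d_k}+Te^{-cT^\vartheta}+e^{-cT},\qquad\text{where }\vartheta\le\theta/(1+\theta).\tag{3}
$$

Later work has mostly widened the model. Chen and Lam (2024) allow serially correlated noise under structural conditions on the core and the loadings. Chang et al. (2026) treat CP models with a ratio criterion whose tuning range depends on the extreme signal strengths. For vectors, Qiao et al. (2025) reweight the autocovariances to separate factors of different strengths, in a regime where the loadings are estimable. Cen, Yan and Cho (2026) handle heavy tails for strong factors. The lower bounds of Han et al. (2024) concern loading spaces. To our knowledge, neither the minimax threshold nor the minimax error exponent for the ranks in (1) has been determined.

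In this paper we determine both. With $\sigma$ the noise level, and $d_2=0$ if $K=1$, put
$$
\rho=\sigma^{-2}\prod_{k=1}^K\sigma_{r_k}^2(A_k),\qquad
\eta=\frac{T\rho}{\sqrt{d_1(d_2+T)}},\qquad
a_T=\begin{cases}T^\theta,&\theta<1,\\ T/\log T,&\theta=1.\end{cases}
$$
In the setting of HCZ, $\rho\asymp d^{1-\delta_1}\gtrsim1$. Theorem 1 gives an estimator that errs with probability at most $Ce^{-ca_T}$ once $\eta$ exceeds a constant. Thus (2) is replaced by
$$
T\gtrsim d_1d^{2\delta_1-2}+\sqrt{d_1d_2}\,d^{\delta_1-1}.\tag{4}
$$
The factors need only a moment of order greater than two. Theorem 3 shows that neither (4) nor the order $a_T$ can be improved. Theorem 2 gives a polynomial-time estimator with the same exponent. For $\delta_1<1$ and stationary factors, it needs only the first term of (2).

Several ingredients are borrowed.

- For $K=1$ and i.i.d. Gaussian data, $\rho\asymp\sqrt{d/T}$ is the classical detection scale (Baik, Ben Arous and Péché, 2005; Onatski, Moreira and Hallin, 2013). The gap between exhaustive and spectral methods for tensors with i.i.d. noise is studied by Zhang and Xia (2018).
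- The short side of a long matrix is known to be easier to recover than the long side, and off-diagonal Gram matrices are known to remove heteroskedastic bias (Cai and Zhang, 2018; Cai et al., 2021; Zhou and Chen, 2025).
- Searching for a white subspace goes back to Pan and Yao (2008), and exact sign tests of serial dependence to Dufour (1981). Qiao et al. (2025) and Cen, Yan and Cho (2026) also project the data before counting factors, the latter with sample splitting.

Section 2 introduces a general criterion, and Section 3 adapts it to model (1). Section 4 states the theorems and Section 5 discusses their limits. Proofs are in the appendices.

## 2 A general order determination criterion based on signs

Let $\mathcal Z_1,\dots,\mathcal Z_T\in\mathbb R^{p_1\times\dots\times p_K}$ with $T\ge2$, and put $p_+=\sum_kp_k$. Let $\psi(z)=\operatorname{sgn}(z)1\{|z|>1\}$. For $u\in\mathbb R^{p_k}$ define
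$$
Q_k(u)=\max_{1\le h<T}\ \max_{x,y}\ \frac1T\Big|\sum_{t=1}^{T-h}\psi(\langle x,\mathcal Z_t\rangle)\,\psi(\langle y,\mathcal Z_{t+h}\rangle)\Big|.
$$
Here $x$ and $y$ range over rank-one tensors of arbitrary norm, and the $k$-th factor of $x$ is a multiple of $u$. By analogy with the Courant–Fischer formula, set
$$
q_{k,m}=\max_{\dim\mathcal U=m}\ \min_{u\in\mathcal U\setminus\{0\}}Q_k(u),\qquad 1\le m\le p_k.
$$
These numbers lie in $[0,1]$ and are nonincreasing in $m$. The criterion is
$$
\mathrm{IC}_k(\mathcal Z)=\#\{m:q_{k,m}>G\},\qquad G=C_K\sqrt{p_+/T}+(\log T)^{-1/2},\tag{5}
$$
where $C_K$ depends only on $K$ and is fixed in Appendix A.1. Equivalently, $\mathrm{IC}_k$ is the smallest minimizer of $\sum_{j>m}q_{k,j}+mG$ over $m\ge0$.

**Proposition 1.** *Suppose the $\mathcal Z_t$ are independent given a $\sigma$-field $\mathcal G$. Suppose there is a $\mathcal G$-measurable orthogonal projection $P$ of rank at least $p_k-m$ such that each $\mathcal Z_t\times_kP$ is conditionally symmetric about zero. Then*
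$$
\mathbb P\{\mathrm{IC}_k(\mathcal Z)>m\}\le2Te^{-T/(8\log T)}.
$$

**Remark 1.** Unlike eigenvalues, the $q_{k,m}$ are unchanged by an invertible linear map on any mode. This is why one penalty serves for all factor strengths.

## 3 Order determination for tensor factor models

### 3.1 The model

In (1), $A_k$ has rank $r_k$, where $1\le r_k\le m^*$ for a given constant $m^*$. Let $U_k$ be an orthonormal basis of its column space. Put $r=\prod_kr_k$, $R=(m^*)^K$ and $d_{-k}=d/d_k$.

We write $\operatorname{mat}_k$ for the mode-$k$ unfolding and $\sigma_j(\cdot)$ for the $j$-th largest singular value. The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors and tensors. The matrix $\mathrm{LSVD}_m(H)$ consists of the leading $m$ left singular vectors of $H$, or all of them if $H$ has fewer than $m$ rows. Ties are broken by any measurable rule.

### 3.2 Rank selection criteria

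Assign the times independently and uniformly to three sets $I_1,I_2,I_3$, independently of the data. Let $\mathbf X_j$ be the $d\times T$ matrix with columns $1\{t\in I_j\}\operatorname{vec}(\mathcal X_t)$. Define $\mathbf M_j$, $\mathbf E_j$ and $\mathbf F_j$ likewise. For $a\in\mathbb R^T$, view $\mathbf X_ja$ as a tensor. For a set $\mathcal K$ of modes and vectors $w=(w_k)_{k\in\mathcal K}$, write
$$
\mathbf X_j(w,a)=\operatorname{vec}\{(\mathbf X_ja)\times_{k\in\mathcal K}w_k^\top\}.
$$

**Step 1 (modes $k\ge2$).** Compute $V_2,\dots,V_K$ in one of two ways.

*(E) Exhaustive.* Take $\mathcal K=\{2,\dots,K\}$. Among matrices $V$ with $\min(m^*,d_k)$ orthonormal columns, let $V_k$ minimize
$$
\mathcal L_k(V)=\max\big\{|\langle\mathbf X_1(w,a),\mathbf X_2(w,b)\rangle|:\ \|a\|,\|b\|,\|w_l\|\le1,\ V^\top w_k=0\big\}.
$$

*(S) Spectral.* Let $S_1=\mathrm{LSVD}_R(\mathbf X_1^\top\mathbf X_2)$ and $S_2=\mathrm{LSVD}_R(\mathbf X_2^\top\mathbf X_1)$. Form $H_k$ by placing side by side the matrices $\operatorname{mat}_k(\mathbf X_1a)\operatorname{mat}_k(\mathbf X_2b)^\top$, for all columns $a$ of $S_1$ and $b$ of $S_2$. Put $V_k=\mathrm{LSVD}_{R^2}(H_k)$.

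**Step 2 (mode 1).** Form $Y_j$ by placing side by side the matrices $1\{t\in I_j\}\operatorname{mat}_1(\mathcal X_t\times_{k\ge2}V_k^\top)$, $t\le T$. Put
$$
V_1=\mathrm{LSVD}_{m^*}\{Y_1\,\mathrm{LSVD}_{m^*}(Y_1^\top Y_2)\}.
$$

**Step 3.** Set $\mathcal Z_t=1\{t\in I_3\}\,\mathcal X_t\times_{k=1}^KV_k^\top$.

Call the resulting series $\mathcal Z^E$ or $\mathcal Z^S$, according to Step 1. Let $\mathcal Z^0$ be the series in Step 3 with every $V_k=I$. The estimators are
$$
\hat r_k=\max\{\mathrm{IC}_k(\mathcal Z^E),\mathrm{IC}_k(\mathcal Z^0)\},\qquad\tilde r_k=\mathrm{IC}_k(\mathcal Z^S).
$$

### 3.3 Some discussions

**Remark 2 (Why the loadings need not be estimable).** When $T\rho\ll d_1$, the squared cosines between $V_1$ and $U_1$ may be only of order $T\rho/d_1$. The compressed series still has signal-to-noise ratio of order $T\rho^2/d_1$. This suffices, because its dimensions are bounded.

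**Remark 3 (Computation).** The series $\mathcal Z^S$ is obtained from a bounded number of SVDs. For this series, the statement $q_{k,m}>G$ quantifies over a bounded number of real variables. It depends only on the signs of $O(T)$ polynomials of bounded degree. Cylindrical algebraic decomposition (Basu, Pollack and Roy, 2006) therefore decides it in $T^{O(1)}$ arithmetic operations, with an exponent depending on $K$ and $m^*$. We know no polynomial-time algorithm for $\hat r_k$.

## 4 Assumptions and Asymptotic Properties

### 4.1 Assumptions and notation

Let $\overline{\mathbb E}$ denote expectation given the factor process, and let $\Gamma_h=T^{-1}\sum_{t=1}^{T-h}\mathbb E(\mathcal F_t\otimes\mathcal F_{t+h})$. We view $\Gamma_0$ as an $r\times r$ matrix.

**Assumption 1.** (a) Given the factor process, the $\mathcal E_t$ are independent and symmetric about zero. (b) $\overline{\mathbb E}\exp\langle u,\mathcal E_t\rangle\le\exp(\sigma^2\|u\|^2/2)$ for all $u$ and $t$.

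**Assumption 2.** The strong mixing coefficients of $(\mathcal F_t)$ satisfy $\alpha(h)\le\exp(-c_0h^\theta)$, where $0<\theta\le1$.

**Assumption 3.** $\max_t\mathbb E\|\mathcal F_t\|^\nu\le C_0$ for some $\nu>2$.

**Assumption 4.** There are $h_0$ and $\kappa>0$ such that $\max_{1\le h\le h_0}\|\Gamma_h\times_kv^\top\|\ge\kappa$ for every $k\le K$ and every unit $v\in\mathbb R^{r_k}$.

**Assumption 5** (for Theorem 2 only). The nonzero eigenvalues of $\Gamma_0$ are at least $\kappa$.

Assumptions 1–3 follow from Assumptions I–III of HCZ. As there, the noise may be correlated across entries, and its law may vary with time and with the factor path. Assumption 4 is the quantitative form of V(a), the weaker of their two rank conditions, so signal cancellation is allowed. Assumption 5 holds for every fixed weakly stationary factor process, with $\kappa$ small enough.

Fix $\rho_0>0$. Positive constants $c,C,C_*$ depend only on $K,m^*,h_0,\theta,\nu,c_0,C_0,\kappa$ and $\rho_0$.

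### 4.2 Theoretical properties of the estimators

**Theorem 1.** *(i) Under Assumption 1(a) alone, $\mathbb P(\hat r_k>r_k)\le4Te^{-T/(8\log T)}$ for each $k$.*

*(ii) There is $C_*$ such that, under Assumptions 1–4, if $\rho\ge\rho_0$ and $\eta\ge C_*$, then*
$$
\mathbb P(\hat r_k=r_k,\ 1\le k\le K)\ge1-Ce^{-ca_T}.\tag{6}
$$

**Theorem 2.** *There is $C_*$ such that, under Assumptions 1–5, if $\rho\ge C_*(1+\sqrt{d/T})$, then (6) holds for $\tilde r_k$. It also holds for the estimator that counts the eigenvalues of $T^{-1}\sum_t\operatorname{mat}_k(\mathcal Z_t^S)\operatorname{mat}_k(\mathcal Z_t^S)^\top$ exceeding $6\sigma^2\prod_lp_l$, where $p_l$ is the number of columns of $V_l$.*

The last estimator uses only SVDs, but it requires $\sigma$.

For the converse, fix $\sigma=1$ and any numbers $\bar s_k\ge s_k>0$. Let $\mathcal P$ consist of the models that satisfy Assumptions 1–4 with $\|A_k\|=\bar s_k$ and $\sigma_{r_k}(A_k)=s_k$. Define
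$$
\mathcal R=\inf_{\check r}\ \sup_{\mathcal P}\ \mathbb P(\check r_k\ne r_k\text{ for some }k),
$$
where the infimum is over all estimators, including randomized ones.

**Theorem 3.** *Let $m^*\ge3$, $d_K\ge3$ and $T\ge2$. Let $c_0$, $\kappa$ and $1/C_0$ be below a constant depending on $(\theta,\nu)$. Then*

*(i) $\mathcal R\ge1/2-3\eta$;*

*(ii) $\mathcal R\ge ce^{-Ca_T}$, however large $\rho$ is.*

*Both bounds hold already for i.i.d. $N(0,1)$ noise and bounded, weakly stationary factors that satisfy Assumption 5 and both rank conditions of HCZ.*

For $\rho\ge\rho_0$ and large $T$, Theorems 1 and 3 give
$$
\mathcal R\ge\tfrac14\ \text{ if }\eta\le\tfrac1{12},\qquad\qquad-\log\mathcal R\asymp a_T\ \text{ if }\eta\ge C_*.
$$

**Remark 4 (Sample size comparison).** Each of Assumptions VIII(a)–(d) of HCZ implies $T\gtrsim d^{2\delta_1-1}$. For each of their estimators, Assumption VI(a) implies
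$$
d^{3/2-3\delta_0/2}T^{-1/2}+d_1d^{1-2\delta_0+\delta_1}T^{-1}=o(d^{2-2\delta_1}).
$$
This gives (2). It also forces $T\rho/d_1\to\infty$, and hence $\eta\to\infty$. So Theorem 1 covers all eight cases of their theorem, with a smaller error bound than (3). The table lists the required order of $T$. An entry 1 means that any $T\to\infty$ suffices.

| Dimensions | $(\delta_0,\delta_1)$ | HCZ, at least | Theorem 2 | Theorem 1 (optimal) |
|---|---|---|---|---|
| $p\times p$ | $(0,\,2/5)$ | $p^{7/5}$ | $1$ | $1$ |
| $p^4\times p$ | $(1/2,\,1/2)$ | $p^{3/2}$ | $1$ | $1$ |
| $p^3\times p$ | $(3/4,\,3/4)$ | $p^2$ | $p^2$ | $p$ |
| $p\times p\times p$ | $(2/3,\,2/3)$ | $p$ | $p$ | $1$ |
| $p\times p\times p$ | $(1/3,\,5/6)$ | $p^4$ | $p^2$ | $p^{1/2}$ |

**Remark 5 (Ranks versus loadings).** If $T\rho=o(d_1)$, the column space of $A_1$ cannot be estimated consistently, even with known ranks; see Appendix A.3 and compare Han et al. (2024). The ranks can still be determined throughout the range $\sqrt{d_1(d_2+T)}\ll T\rho\ll d_1$.

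**Remark 6 (Heavy tails and strong noise correlation).** When $T\ge Cd_1$, Assumption 1(b) and the conditions on $\rho$ can be replaced by a weaker requirement. It suffices that there are matrices $B_k$ with $B_k^\top A_k=I$ for which $\overline{\mathbb E}\|\mathcal E_t\times_{k=1}^KB_k^\top\|^\nu$ is bounded. Then (6) follows from Theorem 1(i) and Lemma 1 applied to $\mathcal Z^0$, with constants depending on that bound. The noise covariance may then have unbounded norm.

## 5 Discussions

The difficulty of rank determination in (1) is governed by the weakest factor and the two largest dimensions. Above the threshold, the error exponent is governed by the mixing rate alone. Its order is that of the event that one factor stays silent throughout the sample.

Three limitations remain. First, the constants are not sharp, and we make no claim about performance in small samples. Second, the optimal estimator uses exhaustive search. A computational gap is expected from the results of Zhang and Xia (2018) and Han et al. (2024), but we do not prove one for the ranks. Third, the polynomial-time result needs Assumption 5 and $\rho\ge C_*$, so the endpoint $\delta_1=1$ is fully covered only by Theorem 1.

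## Appendix A: Proofs

### A.1 Proof of Proposition 1

Every subspace of dimension $m+1$ meets the range of $P$ nontrivially. Hence $q_{k,m+1}\le\max_{u=Pu}Q_k(u)$.

Fix $h$ and split $\{1,\dots,T-h\}$ by the parity of $\lceil t/h\rceil$. If $J$ is either part, then $t\in J$ implies $t+h\notin J$. For $u=Pu$, the quantity $\langle x,\mathcal Z_t\rangle$ depends only on $\mathcal Z_t\times_kP$. Multiplying these tensors, for $t\in J$, by independent random signs $\epsilon_t$ preserves their joint law with $(\mathcal Z_s)_{s\notin J}$. Condition on everything except the signs. Since $\psi$ is odd, the sum over $J$ becomes $\sum_{t\in J}\epsilon_t\phi_t(x,y)$ with $\phi_t\in\{-1,0,1\}$.

Each condition $\phi_t(x,y)=\pm1$ is a Boolean combination of four polynomial inequalities of degree $K$ in $2p_+$ parameters. By Goldberg and Jerrum (1995), the corresponding classes of subsets of $J$ have VC dimension $O_K(p_+)$. A class of VC dimension $v$ on at most $T$ points has expected Rademacher supremum $O(\sqrt{vT})$ (Vershynin, 2018, Section 8.3). We can therefore fix $C_K$ so that
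$$
\mathbb E_\epsilon\sup_{x,y}\Big|\sum_{t\in J}\epsilon_t\phi_t(x,y)\Big|\le\tfrac12C_K\sqrt{p_+T}.
$$
By the bounded differences inequality, the supremum exceeds this bound by $T/(2\sqrt{\log T})$ with probability at most $e^{-T/(8\log T)}$. A union bound over $h$ and $J$ finishes the proof. ∎

### A.2 Proofs of Theorems 1 and 2

Rescale so that $\sigma=1$. We may assume that $T$ exceeds a constant, since otherwise (6) holds by enlarging $C$. "With high probability" means outside an event of probability at most $Ce^{-ca_T}$.

Let $\mathcal G$ be generated by the factor process, the partition, and $(\mathcal E_t)_{t\notin I_3}$. The matrices $V_k$ are $\mathcal G$-measurable. Given $\mathcal G$, the errors in $I_3$ still satisfy Assumption 1.

Consider the largest entry of $\Gamma_h\times_kv^\top$ in Assumption 4. It shows that for each $k$ and unit $v$ there are $h\le h_0$ and unit rank-one tensors $x^0,y^0$, with $v$ the $k$-th factor of $x^0$, such that
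$$
|\langle\Gamma_h,x^0\otimes y^0\rangle|\ge\kappa/r.\tag{7}
$$

**Lemma 1.** *Suppose Assumptions 1(a) and 2–4 hold, and let $b$ be a constant. Suppose that on an event $\Omega\in\mathcal G$ there are $\mathcal G$-measurable $B_k$ with $B_k^\top V_k^\top A_k=I$, such that $e_t=\mathcal E_t\times_{k=1}^K(V_kB_k)^\top$ satisfies $\mathbb E(\|e_t\|^\nu\mid\mathcal G)\le b$ for $t\in I_3$. Then there is $c_*>0$ such that*
$$
\mathbb P\big(\Omega\cap\{\min_kq_{k,r_k}<c_*\}\big)\le Ce^{-ca_T}.
$$
*The constants may depend on $b$.*

*Proof.* Work on $\Omega$. Fix $L\ge1$ and put $\delta=L^{2-\nu}$. Constants in $O(\cdot)$ below do not depend on $L$. Define
$$
\mathcal F_t^L=\mathcal F_t1\{t\in I_3,\ \|\mathcal F_t\|\le L\},\qquad
\mathcal W_t=(\mathcal F_t+e_t)1\{t\in I_3,\ \|\mathcal F_t\|\le L,\ \|e_t\|\le L\}.
$$
By symmetry, $\mathbb E(\mathcal W_t\mid\mathcal G)=\{1-O(L^{-\nu})\}\mathcal F_t^L$. With high probability, for all $1\le h\le h_0$,
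$$
\frac1T\sum_t\mathcal W_t\otimes\mathcal W_{t+h}
=\frac1T\sum_t\mathcal F^L_t\otimes\mathcal F^L_{t+h}+O(\delta)
=\frac19\Gamma_h+O(\delta).\tag{8}
$$
The first equality is Hoeffding's inequality given $\mathcal G$, applied within each parity class of Section A.1. The second follows from Lemma 7, since the truncation bias is $O(\delta)$ by Assumption 3.

Call $t\in I_3$ bad if $\max(\|\mathcal F_t\|,\|e_t\|)>L$. The same two inequalities show that, with high probability, there are $O(L^{-\nu}T)$ bad times. None of these events depends on the direction $v$ considered next.

Take a unit $v\in\mathbb R^{r_k}$ and $h,x^0,y^0$ from (7). Put $x=x^0\times_{l=1}^KB_l$ and $y=y^0\times_{l=1}^KB_l$, and let
$$
\chi(z)=\int_0^{2L}\psi(z/s)\,ds=\operatorname{sgn}(z)\min(|z|,2L).
$$
Unless $t$ is bad, $\chi(\langle x,\mathcal Z_t\rangle)=\langle x^0,\mathcal W_t\rangle$, and likewise for $y$. Therefore (7) and (8) give
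$$
4L^2Q_k(B_kv)\ge\frac1T\Big|\sum_t\chi(\langle x,\mathcal Z_t\rangle)\chi(\langle y,\mathcal Z_{t+h}\rangle)\Big|\ge\frac{\kappa}{9r}-O(\delta).
$$
Choose $L$ so that the right side is at least $\kappa/(18r)$. Since $B_k$ has rank $r_k$, we obtain $q_{k,r_k}\ge\kappa/(72rL^2)$. ∎

The next lemma finds cores that both $I_1$ and $I_2$ represent exactly. An approximate representation would not do, because its error would be multiplied by the strongest loadings.

**Lemma 2.** *Under Assumptions 2–4, with high probability there are cores $\mathcal C_1,\dots,\mathcal C_r$ and vectors $a_i,b_i$ of norm at most one such that $\operatorname{vec}(\mathcal C_i)=\mathbf F_1a_i=\mathbf F_2b_i$. Moreover, for all $k$ and $j=1,2,3$,*
$$
\sum_i\operatorname{mat}_k(\mathcal C_i)\operatorname{mat}_k(\mathcal C_i)^\top\succeq cTI,\qquad
\sum_{t\in I_j}\operatorname{mat}_k(\mathcal F_t)\operatorname{mat}_k(\mathcal F_t)^\top\succeq cTI.\tag{9}
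$$
*Under Assumption 5, in addition, $\mathbf F_1$ and $\mathbf F_2$ have the same column space as $\Gamma_0$, and their nonzero singular values are at least $c\sqrt T$.*

*Proof.* Let $H$ be the parallel sum (Anderson and Duffin, 1969) defined by
$$
z^\top Hz=\min_{x+y=z}\big(\|\mathbf F_1^\top x\|^2+\|\mathbf F_2^\top y\|^2\big).
$$
Then $0\preceq H\preceq\mathbf F_j\mathbf F_j^\top$ for $j=1,2$. Hence $H^{1/2}=\mathbf F_jD_j$ for some $D_j$ with $\|D_j\|\le1$. Take the $\operatorname{vec}(\mathcal C_i)$ to be the columns of $H^{1/2}$.

Fix a constant $\gamma>0$. We claim that, with high probability, $z^\top Hz\ge cT$ for all unit $z$ with $z^\top\Gamma_0z\ge\gamma$. Write $f_t=\operatorname{vec}(\mathcal F_t)$. For a large constant $L$, Assumption 3 and Lemma 7 give
$$
\Big\|T^{-1}\sum_tf_tf_t^\top1\{\|f_t\|\le L\}-\Gamma_0\Big\|\le\gamma/2.
$$
So for each such $z$, at least $\beta T$ times have $|z^\top f_t|\ge\sqrt\gamma/2$, where $\beta=\gamma/(4L^2)$. Let $J(x)=\{t:|x^\top f_t|\ge\sqrt\gamma/4\}$. If $x+y=z$, one of $J(x)$ and $J(y)$ has at least $\beta T/2$ elements.

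Given the factors, the sets $J(x)$ are determined by $2T$ hyperplanes in $\mathbb R^r$, so there are at most $(CT)^r$ of them. By Hoeffding's inequality and a union bound, with high probability every such set of size at least $\beta T/2$ has at least a quarter of its elements in each $I_j$. Thus $z^\top Hz\ge\gamma\beta T/128$, which proves the claim.

By (7) and the Cauchy–Schwarz inequality, $z=\operatorname{vec}(x^0)$ satisfies $z^\top\Gamma_0z\ge\kappa^2/(r^2C_0^{2/\nu})$. Evaluated at $v$, both quadratic forms in (9) are at least $z^\top Hz$ when $j\le2$. The case $j=3$ follows by relabelling the sets.

Under Assumption 5, apply the claim to unit vectors in the column space of $\Gamma_0$. That space contains every $f_t$ almost surely. ∎

**Lemma 3.** *For $\mathcal K\subset\{2,\dots,K\}$, let $D=\prod_{k\notin\mathcal K}d_k$, $n=T+\sum_{k\in\mathcal K}d_k$ and $U_{-\mathcal K}=\bigotimes_{k\notin\mathcal K}U_k$. Under Assumption 1, with probability at least $1-Ce^{-T}$, the following hold for $j=1,2$ and all arguments of norm at most one:*
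$$
\|\mathbf E_j(w,a)\|^2\le C(D+n),\qquad\|U_{-\mathcal K}^\top\mathbf E_j(w,a)\|^2\le Cn,
$$
$$
|\langle\mathbf E_1(w,a),\mathbf E_2(w',b)\rangle|\le C(\sqrt{Dn}+n).
$$

*Proof.* Condition on the factors and the partition. For fixed arguments, $g=\mathbf E_1(w,a)$ and $g'=\mathbf E_2(w',b)$ are independent sub-Gaussian vectors with variance proxy one. Integrating the moment generating function against a Gaussian vector gives $\mathbb Ee^{\|g\|^2/4}\le2^{D/2}$. Hence
$$
\mathbb P(\|g\|^2>2D+4z)\le e^{-z}.\tag{10}
$$
The same bound holds for $U_{-\mathcal K}^\top g$ with $r$ in place of $D$. Also, $|\langle g,g'\rangle|\le\sqrt{2z}\,\|g'\|$ except with probability $2e^{-z}$.

All three maps are multilinear in at most $2K$ arguments. The supremum of each norm is therefore at most twice its maximum over a product of $1/(4K)$-nets. That product has $e^{O(n)}$ elements. Take $z=Cn$ with $C$ large. ∎

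Let $\varepsilon=\sqrt{d_1(d_2+T)}+d_2+T$ for version (E). For version (S), let $\varepsilon=3\sqrt{dT}+T$. The second quantity dominates the first, because $d_1d_2\le d$.

The next two lemmas are deterministic on the events of Lemmas 2 and 3. They assume $T\rho\ge C_1\varepsilon$ for a large constant $C_1$, and also Assumption 5 for version (S).

**Lemma 4.** *For every $k\ge2$, $\sigma_{r_k}(V_k^\top U_k)\ge1/2$.*

*Proof.* Put $\mathcal N_i=\mathcal C_i\times_{l=1}^KA_l$. It suffices to show that
$$
\|w_k^\top\operatorname{mat}_k(\mathcal N_i)\|^2\le C\varepsilon\quad\text{for all }i\text{ and all unit }w_k\perp V_k.\tag{11}
$$
Indeed, by (9), the sum of the left side over $i$ is at least $cT\rho\|U_k^\top w_k\|^2$. So (11) gives $\|(I-V_kV_k^\top)U_k\|^2\le C/C_1\le3/4$.

We use one observation, obtained by expanding the inner product. Suppose $U$ has orthonormal columns and $z$ lies in its column space. Then
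$$
\|U^\top n_1\|^2,\ \|U^\top n_2\|^2,\ |\langle n_1,n_2\rangle|,\ |\langle z+n_1,z+n_2\rangle|=O(\varepsilon)\quad\Longrightarrow\quad\|z\|^2=O(\varepsilon).\tag{12}
$$

*Version (E).* If the span of $V$ contains $U_k$, the signal does not enter $\mathcal L_k(V)$. Lemma 3 with $\mathcal K=\{2,\dots,K\}$ then gives $\mathcal L_k(V_k)\le\mathcal L_k(V)\le C\varepsilon$.

Take $a=a_i$, $b=b_i$ and $w_k\perp V_k$. The vectors $\mathbf X_1(w,a_i)$ and $\mathbf X_2(w,b_i)$ have the same signal part $z=\mathcal N_i\times_{l\ge2}w_l^\top$. By Lemma 3 and (12) with $U=U_1$, we have $\|z\|^2\le C\varepsilon$. Summing as each $w_l$, $l\notin\{1,k\}$, runs over the columns of $U_l$ gives (11).

*Version (S).* By Lemma 2, $\mathbf M_1$ and $\mathbf M_2$ share a column space of dimension at most $R$. Their nonzero singular values are at least $c\sqrt{T\rho}$. Lemma 3 with $\mathcal K=\emptyset$ and Lemma 6 give
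$$
\|\mathbf M_j(I-S_jS_j^\top)\|^2\le C\varepsilon,\qquad j=1,2.\tag{13}
$$

Now take $\mathcal K=\{k\}$ and $U=U_{-\{k\}}$. Since $d_k\le\sqrt d$, we have $\sqrt{Dn}+n\le C\varepsilon$ in Lemma 3. Each block of $H_k$ equals
$$
\operatorname{mat}_k(\mathbf X_1a)UU^\top\operatorname{mat}_k(\mathbf X_2b)^\top+\operatorname{mat}_k(\mathbf E_1a)(I-UU^\top)\operatorname{mat}_k(\mathbf E_2b)^\top.
$$
The columns of all the first terms together span at most $R^2$ dimensions. Each second term has norm at most $C\varepsilon$, because Lemma 3 is uniform in $a$ and $b$. Hence $\|(I-V_kV_k^\top)H_k\|\le C\varepsilon$.

Put $a=S_1S_1^\top a_i$ and $b=S_2S_2^\top b_i$. For unit $w_k\perp V_k$, it follows that $|\langle\mathbf X_1(w_k,a),\mathbf X_2(w_k,b)\rangle|\le C\varepsilon$. The two signal parts lie in the column space of $U$. By (13), each is within $C\sqrt\varepsilon$ of $z=\operatorname{mat}_k(\mathcal N_i)^\top w_k$. Absorb these differences into $n_1$ and $n_2$. Then Lemma 3 and (12) give (11). ∎

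**Lemma 5.** *We have $\rho(V):=\prod_k\sigma_{r_k}^2(V_k^\top A_k)\ge c\min(\rho,T\rho^2/d_1)\ge cC_1$, with $c$ independent of $C_1$.*

*Proof.* Split $Y_j=U_1R_j+N_j$ into signal and noise. Lemma 4 and (9) give $\sigma_{r_1}^2(R_j)\ge cT\rho$.

For a unit vector $x$, the vector $N_jx$ is a sum of boundedly many vectors $\mathbf E_j(w,a)$, with $\mathcal K=\{2,\dots,K\}$ and arguments of norm at most one. Thus Lemma 3 gives
$$
\|U_1^\top N_j\|^2+\|N_1^\top N_2\|\le C\varepsilon,\qquad\|N_1\|^2\le C(d_1+T).
$$
By Lemma 6, $\sigma_{r_1}^2(V_1^\top U_1)\ge c\min(1,T\rho/d_1)$. Together with Lemma 4, this gives the first inequality. The second follows from $T\rho\ge C_1(\sqrt{d_1T}+T)$. ∎

*Proof of Theorem 1.* For (i), apply Proposition 1 to $\mathcal Z^E$ and to $\mathcal Z^0$, with $P$ the projection onto the kernel of $A_k^\top V_k$.

For (ii), it remains to exclude underestimation. Whenever $\rho(V)\ge\min(1,\rho_0)$, take $B_k^\top=(V_k^\top A_k)^+$. Then $e_t$ is conditionally sub-Gaussian with variance proxy $1/\rho(V)$, so Lemma 1 applies with a fixed $c_*$. Fix $C_1$ large enough that Lemma 5 gives $\rho(V)\ge1$, and let $C_*\ge3C_1$.

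Suppose first that $\rho\ge3C_1$. Since $\varepsilon\le2\sqrt{d_1(d_2+T)}+T$, we have $T\rho\ge C_1\varepsilon$. Lemmas 1–5 then give $q_{k,r_k}\ge c_*$ for $\mathcal Z^E$, with high probability. Its dimensions are bounded, so $G<c_*$ for large $T$.

Suppose instead that $\rho_0\le\rho<3C_1$. Then $d_1/T\le(3C_1/C_*)^2$. For $\mathcal Z^0$ we have $\rho(V)=\rho$ and $p_+\le Kd_1$. Hence $G<c_*$ when $C_*$ and $T$ are large, and Lemma 1 applies again. ∎

*Proof of Theorem 2.* The signal condition gives $T\rho\ge C_1\varepsilon$ for version (S), with $C_1=C_*/3$. Proposition 1 and the first case above prove the assertion for $\tilde r_k$.

For the eigenvalue estimator, place the matrices $\operatorname{mat}_k(\mathcal Z^S_t)$ side by side and put $p=\prod_lp_l$. By (10), conditionally on $\mathcal G$, the noise part has norm at most $\sqrt{6pT}$ except with probability $e^{-T}$. The signal part has rank $r_k$. By (9) and Lemma 5, its $r_k$-th singular value is at least $c\sqrt{C_1T}$, which exceeds $2\sqrt{6pT}$ for large $C_1$. Weyl's inequality completes the proof. ∎

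### A.3 Proofs of Theorem 3 and Remark 5

Let $f_t=(\epsilon_t+\epsilon_{t-1})/2$, where the $\epsilon_t$ are independent random signs. This process is bounded and 1-dependent, with variance $1/2$ and lag-one autocovariance $1/4$. Take i.i.d. $N(0,1)$ noise and a diagonal core whose diagonal entries are independent copies of $f$. With $\mathrm e_1,\mathrm e_2$ the first two coordinate vectors, consider
$$
P_0:\ A_k=(\bar s_k\mathrm e_1,\,s_k\mathrm e_2),\qquad\qquad P_u:\ A_k=(\bar s_k\mathrm e_1,\,s_k\mathrm e_2,\,s_ku_k).
$$
Here $u_k$ vanishes in its first two coordinates and has entries $\pm n_k^{-1/2}$ elsewhere, with $n_k=d_k-2\ge d_k/3$. The loadings have orthogonal columns and the core is diagonal, so these models satisfy all the stated conditions.

*Proof of (i).* We use the second moment method, as in Montanari, Reichman and Zeitouni (2015). Let $P_1$ be the uniform mixture of the $P_u$. It differs from $P_0$ only on the subarray with all indices at least three, which is independent of the remaining entries. With primes denoting independent copies,
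$$
1+\chi^2(P_1,P_0)=\mathbb E\exp\{\rho\,\xi\langle u_1,u_1'\rangle\}\le\mathbb E\exp\Big(\frac{\rho^2\xi^2}{2n_1}\Big),\qquad
\xi=\langle f,f'\rangle\prod_{k\ge2}\langle u_k,u_k'\rangle.
$$
Condition on everything except the signs defining $f$. This shows that $\xi$ is sub-Gaussian with variance proxy $T$. If $K\ge2$, conditioning on everything except $u_2$ gives the proxy $T^2/n_2$. The smaller proxy $v$ is at most $6T^2/(d_2+T)$. Thus $\rho^2v/n_1\le18\eta^2$.

For $\eta\le1/6$, Gaussian integration gives $\chi^2\le(1-18\eta^2)^{-1/2}-1\le18\eta^2$. The total variation distance between $P_0$ and $P_1$ is then at most $3\eta$, which implies (i). For $\eta>1/6$ there is nothing to prove.

*Proof of (ii).* Fix $u$ and multiply the third factor by the independent process $\zeta_t$ of Lemma 8. The resulting model $P_2$ has all ranks equal to three and satisfies the stated conditions.

On the event $\zeta_1=\dots=\zeta_T=0$, its data have law $P_0$. Hence $P_2\ge ce^{-Ca_T}P_0$ as measures. If an estimator is correct under $P_0$ with probability at least $1/2$, it therefore errs under $P_2$ with probability at least $ce^{-Ca_T}/2$. ∎

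*Proof of Remark 5.* Under $P_1$, reveal the factors and $u_2,\dots,u_K$. A sufficient statistic for $u_1$ is then $y=\tau u_1+g\in\mathbb R^{n_1}$, where $\tau^2\le T\rho$ and $g$ is standard normal.

Given $y$, the coordinates of $u_1$ are independent, with means $m_i=n_1^{-1/2}\tanh(\tau y_i/\sqrt{n_1})$. Since $\tanh^2x\le\min(1,x^2)$, we have $\mathbb E\|m\|^2\le2T\rho/n_1$. Thus every estimated projection $\check P$ of rank three satisfies $\mathbb E\|\check Pu_1\|^2\le(3+2T\rho)/n_1\to0$. The true projection leaves $u_1$ fixed. ∎

## Appendix B: Technical Lemmas

**Lemma 6.** *Let $Y_j=UR_j+N_j$ for $j=1,2$, where $U$ has $s\le m$ orthonormal columns. Suppose $\|U^\top N_j\|^2\le\epsilon$, $\|N_1^\top N_2\|\le\epsilon$ and $\sigma_s^2(R_j)\ge\mu\ge25\epsilon>0$. Put $S=\mathrm{LSVD}_m(Y_1^\top Y_2)$ and $V=\mathrm{LSVD}_m(Y_1S)$. Then*
$$
\|R_1(I-SS^\top)\|\le2\sqrt\epsilon,\qquad\sigma_s^2(V^\top U)\ge(1+4\|N_1\|^2/\mu)^{-1}.
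$$

*Proof.* Put $\tilde R_j=U^\top Y_j$. Then $Y_1^\top Y_2-\tilde R_1^\top\tilde R_2=N_1^\top(I-UU^\top)N_2$ has norm at most $2\epsilon$. Hence $\sigma_{m+1}(Y_1^\top Y_2)\le2\epsilon$ and $\|(I-SS^\top)\tilde R_1^\top\tilde R_2\|\le4\epsilon$. Since $\sigma_s(\tilde R_2)\ge4\sqrt\epsilon$, we get $\|\tilde R_1(I-SS^\top)\|\le\sqrt\epsilon$. The first assertion follows.

We also get $\sigma_s(\tilde R_1S)\ge\sqrt\mu-2\sqrt\epsilon\ge\sqrt\mu/2$. Let $W=Y_1S(\tilde R_1S)^+$. Then $U^\top W=I$ and $\|(I-UU^\top)W\|\le2\|N_1\|/\sqrt\mu$. Since $W=VV^\top W$, we have $(U^\top V)(V^\top W)=I$. Therefore $\sigma_s(V^\top U)\ge1/\|W\|$, which gives the second assertion. ∎

The next proof follows the recursive gap-removal idea of Merlevède, Peligrad and Rio (2011).

**Lemma 7.** *Suppose Assumption 2 holds. Let $\xi_t$ be a function, bounded by a constant, of the factors and partition labels at times $t,\dots,t+h_0$. For each fixed $\epsilon>0$,*
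$$
\mathbb P\Big\{\Big|\sum_{t\le T}(\xi_t-\mathbb E\xi_t)\Big|>\epsilon T\Big\}\le Ce^{-ca_T}.
$$
*The constants may depend on $\epsilon$ and on the bound.*

*Proof.* Centre and rescale so that $\mathbb E\xi_t=0$ and $|\xi_t|\le1$, and set $\xi_t=0$ for $t>T$. Mixing coefficients are subadditive over independent processes (Bradley, 2005) and never exceed $1/4$. So those of $(\xi_t)$ are at most $e^{-c_1h^\theta}$ for some $c_1>0$.

Put $s=\tau a_T/T$ for a small constant $\tau$. Let $\phi(n)\ge0$ be the supremum of $\log\mathbb E\exp(s\sum_{t\in J}\xi_t)$ over intervals $J$ of length $n$.

In an interval of length $2n$, delete up to $g=\lceil(2sn/c_1)^{1/\theta}\rceil$ initial terms of the second half. The inequality $|\operatorname{cov}(X,Y)|\le4\alpha\|X\|_\infty\|Y\|_\infty$ gives $e^{\phi(2n)}\le e^{sg}(e^{2\phi(n)+sg}+4)$. Hence, for $s\le1$,
$$
\frac{\phi(2n)}{2n}\le\frac{\phi(n)}n+\frac2n+s\Big(\frac{2s}{c_1}\Big)^{1/\theta}n^{1/\theta-1}.\tag{14}
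$$

Start at $n_0=\lceil L/s\rceil$, with $L$ a large constant. A sum of $n_0$ consecutive terms has variance at most $Cn_0$. Thus $e^{\phi(n_0)}\le1+Ce^{L+1}s^2n_0\le e$ for large $T$, because $s\to0$.

Iterate (14) up to a length $n\in[T,2T)$. For $\theta<1$ the last terms form a geometric series. For $\theta=1$ there are $O(\log T)$ equal terms. In both cases
$$
\phi(n)/n\le s(5/L+C\tau^{1/\theta})\le s\epsilon/4
$$
for suitable $L$ and $\tau$. Markov's inequality now bounds each tail by $e^{-\epsilon\tau a_T/2}$. ∎

The last lemma shows that the exponent $a_T$ is exact, including the logarithm when $\theta=1$.

**Lemma 8.** *For each $T\ge2$ there is a weakly stationary $\{0,1\}$-valued process $\zeta$ such that*
$$
\mathbb E\zeta_t\zeta_{t+1}\ge\tfrac14,\qquad\alpha_\zeta(h)\le Ce^{-h^\theta/2},\qquad\mathbb P(\zeta_1=\dots=\zeta_T=0)\ge ce^{-Ca_T}.
$$
*The constants depend only on $\theta$.*

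*Proof.* **Case $\theta<1$.** Let $L_s$, $s\in\mathbb Z$, be i.i.d. nonnegative integers with $\mathbb P(L_s\ge n)=\pi e^{-n^\theta}$ for $n\ge1$. Choose $\pi\in(0,1)$ so that $\pi\sum_ne^{-n^\theta}\le1/4$. Set $\zeta_t=0$ exactly when $t$ lies in some interval $[s,s+L_s)$.

Then $\mathbb P(\zeta_t=0)\le1/4$. The event $L_1\ge T$ gives the last assertion. From time $t+h$ on, the process agrees with a function of $(L_s)_{s>t}$, except with probability at most $\sum_{n>h}e^{-n^\theta}$. This gives the mixing bound.

**Case $\theta=1$.** Put $b_0=1$ and $b_j=2^j\min(1,64/j)$. We construct probability measures $\mu_j$ on $\{0,1\}^{2^j}$ such that
$$
\mu_j\ge e^{-b_j}\delta_{\mathbf 0},\qquad\mu_j\ge\tfrac12\,\mu_{j-1}\otimes\mu_{j-1},\tag{15}
$$
where $\delta_{\mathbf 0}$ is the point mass at the zero string. For $j\le64$, take $\mu_j$ uniform.

For $j>64$, let $N$ be the power of two in $(j/16,j/8]$ and put $i=j-\log_2N$. Divide the coordinates into $N$ consecutive blocks of length $2^i$, and define
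$$
\mu_j=\mu_{j-1}\otimes\mu_{j-1}+\Delta_j,\qquad
\Delta_j=e^{-b_j}(\delta_{\mathbf 0}-\mu_i)^{\otimes N}=e^{-b_j}\sum_{S\subset\{1,\dots,N\}}(-1)^{|S|}\pi_S.
$$
Here $\pi_S$ is the product of $\mu_i$ on the blocks in $S$ and $\delta_{\mathbf 0}$ on the others. Integrating out any whole block annihilates $\Delta_j$. In particular, $\mu_j$ has total mass one.

*Verification of (15).* Let $\gamma_l=2b_{l-1}-b_l$. This is zero for $l\le64$ and equals $b_l/(l-1)$ for $l>64$. The nonzero $\gamma_l$ grow by a factor of at least $3/2$ at each step, so $\sum_{l\le j}\gamma_l\le4b_j/j$. Also $b_i\ge b_j/N\ge8b_j/j$. Consequently
$$
D_l:=b_i-\sum_{i<m\le l}(\gamma_m+1)\ge4b_j/j-j\ge N+1,\qquad i\le l\le j.
$$

Consider a dyadic interval of length $2^l$, with $i\le l<j$, that contains $n$ blocks of $S$. We claim that on this interval
$$
\mu_l\ge e^{-b_l+nD_l}\pi_S.
$$
For $n=0$, this is the first inequality in (15). For $l=i$ and $n=1$, it is an identity. Otherwise it follows by induction on $l$ from the second inequality in (15), since
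$$
-1-2b_{l-1}+nD_{l-1}\ge-b_l+nD_l\quad\text{for }n\ge1.
$$

Apply the claim to the two halves. For nonempty $S$, it gives
$$
\mu_{j-1}\otimes\mu_{j-1}\ge e^{-b_j+D_j}\pi_S\ge2^{N+1}e^{-b_j}\pi_S.
$$
The negative terms of $\Delta_j$ therefore remove at most half of $\mu_{j-1}\otimes\mu_{j-1}$. The term $S=\emptyset$ adds $e^{-b_j}\delta_{\mathbf 0}$. This proves (15) at level $j$.

*Mixing.* Let $\alpha_j(h)$ be the largest mixing coefficient under $\mu_j$ between $\{s\le t\}$ and $\{s\ge t+h\}$, over all $t$. Under $\mu_{j-1}\otimes\mu_{j-1}$, at most one half meets both sets, so the coefficient is at most $\alpha_{j-1}(h)$.

The blocks have length $2^j/N<b_j/4$. If $h>b_j/2$ and both sets are nonempty, the gap between them contains a whole block, so $\Delta_j$ has no effect. In every case, the total variation norm of $\Delta_j$ is at most $2^Ne^{-b_j}\le e^{-b_j/2}$. Hence, for all $j$,
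$$
\alpha_j(h)\le3\sum_{l>64:\ b_l\ge2h}e^{-b_l/2}\le Ce^{-h}.
$$

*Conclusion.* Since $N>2$, any two coordinates miss some block. By induction, the coordinates under $\mu_j$ are pairwise independent fair bits. Choose $j$ with $T\le2^j<2T$, and let $\zeta$ consist of independent copies of $\mu_j$ on consecutive intervals, one of which starts at time 1. This process is weakly stationary, has $\mathbb E\zeta_t\zeta_{t+1}=1/4$, and satisfies the mixing bound. By (15), it vanishes on $\{1,\dots,T\}$ with probability at least $e^{-b_j}\ge e^{-128T/\log T}$. ∎
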